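# Study of the total constraint and joint impact of a group of nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A likelihood fit in high energy physics is usually summarized by one constraint $c_j$ and one impact for each nuisance parameter. We ask what these numbers imply about the joint impact of a group of parameters. For binned fits with yields linear in the parameters and unit Gaussian constraint terms, the answer is governed by the total constraint $\kappa=\sum_j(1-c_j^2)$ of the group. For impacts computed from the Hessian, we find the exact range of the joint impact when $\kappa<1$. When $\kappa\ge1$, arbitrarily small non-zero individual impacts allow a joint impact arbitrarily close to the total uncertainty $\sigma$. We then drop the Gaussian approximation and define constraints and impacts by posterior variances. If the posterior is proper and the likelihood without the group's constraint terms is log-concave, the squared impacts add with an error of at most $19\kappa\sigma^2$, for any numbers of events, bins and parameters. The best constant in place of 19 tends to 1 as $\kappa\to0$. The reason is that a weakly constrained group must act almost linearly. For small $\kappa$, the nonlinear part of its squared impact is at most of order $\sigma^2\kappa/\ln(1/\kappa)$, and this order is attained.

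## I. Introduction

A measurement at the Large Hadron Collider often has hundreds of nuisance parameters (NPs). Its ranking plot shows, for each NP, the post-fit uncertainty (the constraint) and the impact on the parameter of interest (POI). Xia [1] derived approximate formulae for both, assuming small correlations and a small Monte Carlo (MC) statistical uncertainty, and proposed conditions for pruning NPs one at a time. Pruning, however, removes many NPs together. This raises a question: what do the individual constraints and impacts determine about the impact of the whole group?

It is known that impacts need not add in quadrature. Pinto et al. [2] introduced different uncertainty components, which do. Coelho Lopes de Sá [3] related the two notions through the eigenmodes of the post-fit covariance matrix. In linear regression, Das and Kempe [4] bounded the analogous failure of additivity by the extreme eigenvalues of the correlation matrix. These relations use information from the full matrix, and they concern the linear response only.

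We show that the constraints $c_j$ themselves control the additivity of the impacts. The relevant quantity for a group $S$ is its *total constraint*,

$$\kappa=\sum_{j\in S}(1-c_j^2).\tag{1}$$

For linear binned models we obtain the exact range of the Hessian-based joint impact for $\kappa<1$, and show that 1 is a sharp threshold. For log-concave likelihoods we show that $\kappa$ also bounds the nonlinear part of the posterior impact, and we find the optimal order for small $\kappa$.

The second result is a stability statement for Prékopa's theorem on log-concave marginals [5]. Stability estimates for the Prékopa–Leindler inequality [6, 7] compare two sections of a function at a time, and we use their one-dimensional transport method. De Philippis and Figalli [8] and Courtade and Fathi [9] showed that nearly Gaussian directions nearly split off from a measure. They assume a convexity or Poincaré bound in every direction, while the POI has no constraint term to supply one. To our knowledge, a bound on the nonlinearity in terms of $\kappa$ alone is new.

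Section II introduces the definitions with a two-bin model. Section III gives the general results and a pruning condition. Numerical examples follow in Section IV and a summary in Section V. The proofs are in the appendices.

## II. A two-bin model

Let $\mu$ be the POI, and let each NP $\alpha_j$ have a unit Gaussian constraint term. Let $V$ be the inverse Hessian of $-\ln\mathcal L$ at the best fit. For a group $S$ we write

$$\sigma^2=V_{\mu\mu},\qquad v=(V_{\mu j})_{j\in S},\qquad C=(V_{jl})_{j,l\in S}.$$

The constraint of $\alpha_j$ is $c_j=\sqrt{C_{jj}}$. The squared impact $I_S^2$ is the decrease of $\sigma^2$ when the group is fixed at its best-fit values. For one NP and an Asimov dataset, this is the definition of Ref. [1]. Block inversion gives [3]

$$I_S^2=v^TC^{-1}v,\qquad I_j=|v_j|/c_j .\tag{2}$$

Consider an Asimov dataset with $10^4$ events in each of two bins, including 100 signal events in the first bin. There is no MC statistical uncertainty, and each of $M$ systematic sources moves both bins by 100 events. With $\Sigma=\sum_j\alpha_j$, the quadratic form of $V^{-1}$ is

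$$(\mu-1+\Sigma)^2+\Sigma^2+\sum_j\alpha_j^2 .$$

Taking $S$ to contain all the sources, we find

$$c_j^2=I_S^2=\kappa=\frac{M}{M+1},\qquad I_j^2=\frac1{M(M+1)},\qquad \sigma^2=1+I_S^2.\tag{3}$$

For $M=50$, every NP has a constraint of 0.99 and an impact of 1.4% of $\sigma$. The impacts add in quadrature to 0.14. Yet the joint impact is 0.99, which accounts for half of the variance. No single line of the ranking plot shows this. The warning is that $\kappa$ is close to 1.

## III. A general binned model

We now take the likelihood of Ref. [1],

$$\mathcal L=\prod_{i=1}^N P\Big(n_i\,\Big|\,\mu s_i+\gamma_ib_i+\sum_{j=1}^M\alpha_j\Delta_i^j\Big)\,P(m_i\,|\,\gamma_im_i)\;\prod_{j=1}^Me^{-\alpha_j^2/2}.\tag{4}$$

Here $P$ is the Poisson probability, and $s_i$, $b_i$ and $\Delta_i^j$ are the signal, the background and the systematic variations. The MC statistical uncertainty $\delta_i$ enters through $m_i=b_i^2/\delta_i^2$. If it is absent, we set $\gamma_i=1$ and drop the corresponding factor. We set $\mathcal L=0$ where a Poisson mean is negative.

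The data are arbitrary, and $S$ is any subset of the $\alpha_j$. Whenever $V$ is used, we assume that all means are positive at the best fit and that the Hessian is invertible there.

The likelihood stays log-concave when the constraint terms of $S$ are removed. Since $y^TC^{-1}y$ is the minimum of $z^TV^{-1}z$ over vectors with $z_S=y$, it is at least $|y|^2$. Hence

$$0\prec C\preceq\mathbf 1.\tag{5}$$

We choose the signs of the NPs so that $v_j=c_jI_j\ge0$, and put $u_j=\sqrt{1-c_j^2}$. Both $u$ and $v$ can be read from the ranking plot. We label by $j=1$ a member of $S$ with the largest $u_jv_j$, and write $x_+=\max(x,0)$.

**Result 1.** *If $\kappa<1$, then $I_{\min}^2\le I_S^2\le I_{\max}^2$, where*

$$I_{\max}^2=\sum_{j\in S}c_j^2I_j^2+\frac1{1-\kappa}\Big(\sum_{j\in S}c_j\sqrt{1-c_j^2}\;I_j\Big)^2,\tag{6}$$

$$I_{\min}^2=\max_{\tau\ge0}\Big[(v_1+u_1\tau)^2+\sum_{j\ne1}(v_j-u_j\tau)_+^2-\tau^2\Big].\tag{7}$$

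*Conversely, prescribe any $c_j\in(0,1]$, $I_j\ge0$ and $\sigma>0$. Models of the form (4) with Asimov data and these numbers realize the following values of $I_S^2$.*

*(a) If $\kappa<1$: every value in $[I_{\min}^2,I_{\max}^2]$ that is below $\sigma^2$.*

*(b) If $\kappa\ge1$ and some member has both $c_j<1$ and $I_j>0$: every value with $\sum_{j\in S}I_j^2\le I_S^2<\sigma^2$.*

The proof is in Appendix A. The model of Section II attains Eq. (6). The lower end equals $\sum_jc_j^2I_j^2$ unless $u_1v_1>\sum_{j\ne1}u_jv_j$. A weaker form of the bounds, which also follows from an eigenvalue estimate as in Ref. [4], is

$$\sum_{j\in S}c_j^2I_j^2\;\le\;I_S^2\;\le\;\frac1{1-\kappa}\sum_{j\in S}c_j^2I_j^2\qquad(\kappa<1).\tag{8}$$

The products $c_jI_j$ are the uncertainty components of Ref. [2].

Result 1 gives a pruning condition for groups. Fixing $S$ at its best-fit values lowers $\sigma^2$ by at most a fraction $\epsilon\in(0,1)$ if

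$$\kappa<1\qquad\text{and}\qquad I_{\max}^2\le\epsilon\sigma^2.\tag{9}$$

When $u\cdot v>0$ and $\sum_jI_j^2<\sigma^2$, no weaker condition on $\sigma$ and the group's constraints and impacts can guarantee this.

In practice an impact is often obtained by shifting an NP and refitting. The next result compares such a refit with the Hessian prediction. We regard the $m_i$ as additional counts. Let $w_i$ be the derivative of the fitted $\mu$ with respect to the $i$-th count, with $\alpha_S$ held at its best-fit value $\hat\alpha_S$. Thus $w=\max_i|w_i|$ measures the largest effect of one event.

**Result 2.** *Suppose all the $n_i$ and $m_i$ are at least $n_*>0$. Fix $\alpha_S=\hat\alpha_S+a$ at a value where $\mathcal L$ does not vanish identically, and refit the other parameters. Let $\delta\mu$ be the shift of the POI, and let $q=-2\ln(\mathcal L/\mathcal L_{\max})-|a|^2$ at the refitted point. Then $q\ge0$ and*

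$$\big|\delta\mu-v^TC^{-1}a\big|\le w\,q\,\exp\Big(\sqrt{\frac q{n_*}}+\frac q{2n_*}\Big),\qquad w\le\frac{\sigma}{\sqrt{n_*}}.\tag{10}$$

The proof is in Appendix B. If one NP is moved to an end $a=\pm c_\pm$ of its interval $-2\Delta\ln\mathcal L\le1$, then $q=1-c_\pm^2$. In well-populated bins, the nonlinear part of the shift is therefore worth at most about $1-c_\pm^2$ of one event.

Neither result is suited to empty bins or boundaries. To cover them, we normalize $\mathcal L$ to a posterior density. For the rest of this section, $\sigma^2$, $v$, $C$, $c_j$ and $\kappa$ are computed from the posterior covariance matrix, and $I_S$ is still given by Eq. (2). The exact squared impact is the average reduction of the variance when the group is fixed,

$$J_S^2=\sigma^2-\mathbb E\,\mathrm{Var}(\mu\,|\,\alpha_S)=\mathrm{Var}\,\bar\mu(\alpha_S),\qquad \bar\mu(a)=\mathbb E[\mu\,|\,\alpha_S=a].\tag{11}$$

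Projecting $\bar\mu$ on the affine functions $\ell$ splits this into a linear and a nonlinear part,

$$J_S^2=I_S^2+R_S^2,\qquad R_S^2=\min_{\ell}\mathbb E\big[\bar\mu(\alpha_S)-\ell(\alpha_S)\big]^2 .\tag{12}$$

The term $R_S$ contains all curvature of the response and all interactions among the members of the group. The covariance matrix does not determine it, but it does bound it.

**Result 3.** *Let the posterior be any probability density of the form $L\prod_{j\in S}e^{-\alpha_j^2/2}$, with $L$ log-concave in all parameters jointly. Then Eq. (5) and the bounds of Result 1 on $I_S$ hold, and so do the following statements.*

*(a) For every $\kappa$,*

$$R_S^2\le3\kappa\big(\sqrt2+\sqrt{1+\kappa}\big)^2(\sigma^2-J_S^2)\qquad\text{and}\qquad R_S^2\le18\,\kappa\,\sigma^2.\tag{13}$$

*(b) There are universal constants $K_0$ and $\kappa_0\in(0,1)$ such that, for $0<\kappa\le\kappa_0$,*

$$R_S^2\le K_0\,\frac{\kappa}{\ln(1/\kappa)}\,\sigma^2.\tag{14}$$

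*This order is attained by two-bin models of the form (4).*

*(c) For every $\kappa$,*

$$\Big|J_S^2-\sum_{j\in S}J_j^2\Big|\le19\,\kappa\,\sigma^2.\tag{15}$$

*For $0<\kappa\le\kappa_0$, the factor 19 can be replaced by $1+K_0/\ln(1/\kappa)$. For no $\kappa\in(0,1)$ does a factor below 1 work for all such posteriors.*

Parts (a) and (b) are proved in Appendices C and D. To deduce (c), note that

$$0\le I_S^2-|v|^2\le\kappa I_S^2\le\kappa\sigma^2,\qquad 0\le\sum_jI_j^2-|v|^2=\sum_j(1-c_j^2)I_j^2\le\kappa\sigma^2 .$$

The bound by $\kappa I_S^2$ is Eq. (8) for $\kappa<1$ and is trivial otherwise. So the linear parts differ by at most $\kappa\sigma^2$. Applying (a) to $S$ and to each member shows that $R_S^2$ and $\sum_jR_j^2$ both lie in $[0,18\kappa\sigma^2]$, which proves Eq. (15). Using (b) instead, together with $1-c_j^2\le\kappa$, gives the refined factor. The last claim is shown at the end of Appendix A.

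We close this section with the range of validity. Result 3 covers Eq. (4) whenever it is integrable, including empty bins and the restriction $\mu\ge0$. Exponential interpolation and NPs that multiply $\mu$ can break log-concavity, and Results 2 and 3 are not claimed for such models. The bounds of Result 1 still hold for them on Asimov data if the yields are smooth, because the Hessian then contains only first derivatives of the yields. Equation (15) is informative only for small $\kappa$. We have not evaluated $K_0$, nor the smallest possible $I_S$ for $\kappa\ge1$.

## IV. Numerical examples for illustration

We first use the fit results for the pseudo experiment in Table III of Ref. [1]. We take $I_j$ to be the average size of the two quoted impacts. The inputs are rounded, so the numbers are only indicative.

| Group | $\kappa$ | Quadrature sum | Possible joint impact $I_S$ |
|---|---|---|---|
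| ShapeSmall, NormSmall | 0.51 | 0.071 | 0.062 to 0.084 |
| ShapeMedium, ShapeSmall | 0.89 | 0.061 | 0.048 to 0.105 |
| NormBig, NormSmall | 1.31 | 0.058 | no upper bound below $\sigma$ |

The pair with the smallest quadrature sum is the one whose two lines of the ranking plot give no upper bound.

As a second example, consider 100 NPs, each with an impact of $0.01\sigma$. If every constraint is 0.999, then $\kappa=0.20$, and fixing all of them lowers $\sigma$ by at most 0.63%. If every constraint is 0.99, then $\kappa=1.99$, and fixing them may remove almost the entire uncertainty. The two ranking plots would look the same, so it is useful to quote $\kappa$ for any pruned group.

## V. Summary

The total constraint $\kappa$ links the two diagnostics of Ref. [1]. In linear binned models, the individual constraints and impacts confine the Hessian-based joint impact to an exactly known interval when $\kappa<1$. They generically give no useful upper bound when $\kappa\ge1$. For log-concave likelihoods with Gaussian constraint terms, the squared posterior impacts add with an error of at most $(1+o(1))\kappa\sigma^2$ as $\kappa\to0$. This holds uniformly in the size of the model, and the constant is optimal.

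## Appendix A: The range of the joint impact

Put $K=\mathbf 1-C$. By Eq. (5), $K$ is positive semidefinite with diagonal $u_j^2$. Equivalently, $K_{jl}=u_ju_l\,e_j\cdot e_l$ for some unit vectors $e_j$. If $\kappa<1$, every such matrix has norm at most $\mathrm{tr}K=\kappa$, so it gives a matrix $C$ satisfying Eq. (5).

**Upper end.** Since $|K_{jl}|\le u_ju_l$ and $v_j\ge0$,

$$I_S^2=\sum_{p\ge0}v^TK^pv\le\sum_{p\ge0}v^T(uu^T)^pv=|v|^2+\frac{(u\cdot v)^2}{1-\kappa}.$$

Equality holds for $K=uu^T$.

**Lower end.** For any vector $x$,

$$v^TC^{-1}v\ge2v\cdot x-x^TCx=2v\cdot x-|x|^2+\Big|\sum_ju_jx_je_j\Big|^2,\tag{A1}$$

with equality if $Cx=v$. Given $\tau\ge0$, take

$$x_1=v_1+u_1\tau,\qquad x_j=(v_j-u_j\tau)_+\ \ (j\ne1),\qquad y=u_1x_1-\sum_{j\ne1}u_jx_j .$$

The last term of Eq. (A1) is at least $y_+^2\ge2\tau y-\tau^2$. Substitution gives $I_S^2\ge F(\tau)$, where $F$ is the bracket in Eq. (7). We have $F'=2(y-\tau)$, and $F$ is strongly concave because $\kappa<1$.

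If $F'(0)\le0$, the largest of the lengths $u_jv_j$ is at most the sum of the others. They therefore form a closed planar polygon, so we can choose the $e_j$ with $\sum_ju_jv_je_j=0$. Then $Kv=0$ and $I_S^2=|v|^2=F(0)$.

If $F'(0)>0$, the maximizer has $y=\tau>0$. Fix a unit vector $e$ and take $e_1=e$. For $j\ne1$, take $e_j=-e$ if $x_j>0$. If $x_j=0$, then $v_j\le u_j\tau$, and we choose $e_j$ with $u_j\tau\,e_j\cdot e=-v_j$. Now $\sum_ju_jx_je_j=\tau e$ and $x-Kx=v$, so $I_S^2=F(\tau)$.

The admissible matrices $K$ form a convex set, so all intermediate values occur.

**The case $\kappa\ge1$.** Let $K_t=t\,uu^T+(1-t)\,\mathrm{diag}(u_j^2)$ and $D_t=\mathrm{diag}\big(1-(1-t)u_j^2\big)$ for $0\le t\le1$. Then

$$v^T(\mathbf 1-K_t)^{-1}v=v^TD_t^{-1}v+\frac{t\,(u^TD_t^{-1}v)^2}{1-t\,u^TD_t^{-1}u},$$

and $\mathbf 1-K_t\succ0$ while the denominator is positive. The denominator is 1 at $t=0$ and $1-\kappa\le0$ at $t=1$. Also $u^TD_t^{-1}v\ge u\cdot v>0$. As $t$ moves from 0 to the first zero of the denominator, the expression therefore runs continuously from $\sum_jI_j^2$ to infinity.

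**Realization by a binned model.** Let $C$ satisfy Eq. (5), and suppose $\sigma_0^2=\sigma^2-v^TC^{-1}v>0$. With $x=C^{-1}v$,

$$\begin{pmatrix}\sigma^2&v^T\\v&C\end{pmatrix}^{-1}-\begin{pmatrix}0&0\\0&\mathbf 1\end{pmatrix}=\frac1{\sigma_0^2}\begin{pmatrix}1\\-x\end{pmatrix}\begin{pmatrix}1\\-x\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&C^{-1}-\mathbf 1\end{pmatrix}\succeq0.\tag{A2}$$

This is the Gram matrix of vectors $f^0\ne0$ and $f^j$ in $\mathbb R^N$, with $N=|S|+1$. After a rotation, $f^0$ has positive entries.

For Asimov data in Eq. (4), eliminating the $\gamma_i$ by a Schur complement shows that the left side of Eq. (A2) is the Gram matrix of $s$ and the $\Delta^j$ with bin weights $1/(n_i+\delta_i^2)$. It therefore suffices to take

$$n_i=n,\qquad\delta_i=1,\qquad s=\sqrt{n+1}\,f^0,\qquad\Delta^j=\sqrt{n+1}\,f^j,\qquad b_i=n-s_i,$$

with $n$ large enough that all $b_i>0$. This proves Result 1.

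Equation (A2) also shows that a Gaussian with this covariance satisfies the hypothesis of Result 3. For a Gaussian, $J_S=I_S$ and $J_j=I_j$. Take $\kappa\in(0,1)$, equal $u_j$, equal $v_j>0$ and $K=uu^T$. Then

$$J_S^2-\sum_jJ_j^2=\Big(1-\frac{1-\kappa}{1-\kappa/|S|}\Big)J_S^2 .$$

Letting $|S|\to\infty$ and $J_S^2/\sigma^2\to1$ proves the last claim of Result 3(c).

## Appendix B: Finite shifts

In this appendix $i$ runs over all Poisson factors. Each has a count $n_i\ge n_*$ and a mean $\lambda_i$ that is affine in the parameter vector $\theta$. The function $-\ln\mathcal L$ is convex, has a unique minimum, and diverges when a mean tends to zero. The refitted point $\hat\theta+\delta\theta$ therefore exists and is interior.

Put $r_i=\lambda_i/\hat\lambda_i-1$ and $g_i=r_i-\ln(1+r_i)\ge0$. Since the gradient vanishes at $\hat\theta$,

$$q=2\sum_in_ig_i+\sum_{j\notin S}(\delta\alpha_j)^2,\qquad -\nabla\ln\mathcal L=V^{-1}\delta\theta-\sum_in_i\frac{\nabla\lambda_i}{\hat\lambda_i}\,\frac{r_i^2}{1+r_i}.$$

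The components of this gradient outside $S$ vanish. Let $y$ be the vector with $y_\mu=1$, $y_S=-C^{-1}v$ and all other components zero. Then $z=Vy$ has $z_S=0$, so it is orthogonal to the gradient. This gives

$$\delta\mu-v^TC^{-1}a=\sum_in_iw_i\frac{r_i^2}{1+r_i},\qquad w_i=\frac{z\cdot\nabla\lambda_i}{\hat\lambda_i}.\tag{B1}$$

Differentiating the fit equations with respect to $n_i$ at fixed $\alpha_S$, and multiplying by $z$, identifies these $w_i$ with those of Section III. Moreover,

$$\sum_in_iw_i^2\le z^TV^{-1}z=\sigma^2-I_S^2,$$

which gives $w\le\sigma/\sqrt{n_*}$.

If $r_i\ge0$, then $g_i=\int_0^{r_i}t\,dt/(1+t)\ge r_i^2/[2(1+r_i)]$. If $r_i<0$, then $r_i^2\le2g_i$ and $1/(1+r_i)=e^{g_i+|r_i|}$. In both cases

$$\frac{r_i^2}{1+r_i}\le2g_i\,e^{g_i+\sqrt{2g_i}}.$$

Inserting this in Eq. (B1), with $g_i\le q/(2n_*)$ and $2\sum_in_ig_i\le q$, proves Eq. (10).

## Appendix C: The nonlinear part of the impact

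We use three published facts.

1. Marginals of log-concave functions are log-concave [5].
2. If $A$ has density $e^{-\phi(a)-|a|^2/2}$ with $\phi$ convex, then $\mathrm{Var}f(A)\le\mathbb E|\nabla f(A)|^2$ [10].
3. If $\phi$ is also smooth, let $\mathcal Gy=\sum_j\partial_j^2y-(a+\nabla\phi)\cdot\nabla y$ for smooth, compactly supported $y$. Then $\mathbb E(\mathcal Gy)^2\ge\sum_{j,l}\mathbb E(\partial_j\partial_ly)^2$, and the functions $\mathcal Gy$ are dense among the square-integrable functions of $A$ with mean zero [11].

**Reduction to a smooth density.** Write $(X,A)=(\mu,\alpha_S)$. By fact 1, its density is $L(x,a)e^{-|a|^2/2}$ with $L$ log-concave. Facts 1 and 2 give Eq. (5), which is all that the bounds in Appendix A use. Translations preserve the form of the density, so we assume $\mathbb EX=0$ and $\mathbb EA=0$.

Replace $(X,A)$ by $(X+\varepsilon\zeta_0,\sqrt{1-\varepsilon^2}A+\varepsilon\zeta)$, where $\zeta_0$ and $\zeta$ are independent standard Gaussians. This replaces $L$ by $\mathbb E\,L(x+\varepsilon\zeta_0,\sqrt{1-\varepsilon^2}\,a+\varepsilon\zeta)$, which is log-concave by fact 1. The covariances converge as $\varepsilon\to0$. Also, $J_S^2$ is lower semicontinuous in $\varepsilon$, because it is the supremum of $\mathbb E[2Xf(A)-f(A)^2]$ over bounded continuous $f$. It is thus enough to prove Eqs. (13) and (14) for $\varepsilon>0$.

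Now $U=-\ln L$ and $\phi=-\ln\int L\,dx$ are finite, smooth and convex. Because the density is a Gaussian convolution, we have the following properties.

- The function $\phi$ grows at most quadratically.
- The gradient $\nabla_aU$ is square integrable, and $\nabla\phi(a)=\mathbb E[\nabla_aU\,|\,A=a]$.
- The conditional densities of $X$ are at most $1/\varepsilon$.

These justify the averages taken below.

**The function $\phi$ is nearly constant.** Integration by parts gives $\mathbb E\nabla\phi=0$ and $\mathbb E[A\cdot\nabla\phi]=|S|-\mathbb E|A|^2=\kappa$. Define

$$B(a,a')=\phi(a)-\phi(a')-\nabla\phi(a')\cdot(a-a')\ge0,\qquad\psi(a)=\mathbb EB(a,A)=\phi(a)-\mathbb E\phi+\kappa .$$

We claim that

$$\psi\ge0,\qquad\mathbb E\psi=\kappa,\qquad\mathbb E\psi^2\le\kappa+\kappa^2.\tag{C1}$$

Only the last statement needs proof. By fact 2, the bilinear form $\mathcal D(f,g)=\mathbb E[\nabla f\cdot\nabla g]-\mathrm{Cov}(f,g)$ is positive semidefinite, and $\mathcal D(a_j,a_j)=1-c_j^2$. Integration by parts gives

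$$-\mathbb E[\phi\,\mathcal Gy]=\mathbb E[\nabla\phi\cdot\nabla y]=\sum_j\mathbb E[\partial_j^2y-A_j\partial_jy]=\sum_j\mathcal D(a_j,\partial_jy).$$

By the Cauchy–Schwarz inequality for $\mathcal D$ (compare Lemma 2.3 of Ref. [9]) and fact 3, the square of the right side is at most $\kappa\,\mathbb E(\mathcal Gy)^2$. Density then gives $\mathrm{Var}\,\phi\le\kappa$, which proves Eq. (C1).

**Comparison of two conditional distributions.** Let $Q_a(t)$ be the $t$-quantile of $X$ given $A=a$, and let $f_a(t)=1/Q_a'(t)$ be the conditional density there. Then

$$U(Q_a(t),a)=\phi(a)-\ln f_a(t),\qquad f_a'(t)=-\partial_xU(Q_a(t),a).$$

In particular, $f_a$ is positive and concave on $(0,1)$.

Fix $a$ and $a'$, and write $B=B(a,a')$, $D=Q_a-Q_{a'}$ and $r=f_{a'}/f_a$. Thus $f_{a'}D'=r-1$. Put

$$\beta(t)=\int_0^t\big[\nabla_aU(Q_{a'}(t'),a')-\nabla\phi(a')\big]dt',\qquad G=f_{a'}D-\beta\cdot(a-a').$$

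The function $\beta$ does not depend on $a$, and it vanishes at 0 and 1. The tangent-plane inequality for $U$ at $(Q_{a'}(t),a')$ reads

$$\phi(a)-\phi(a')+\ln r\ge-f_{a'}'D+\nabla_aU(Q_{a'},a')\cdot(a-a').$$

It is equivalent to

$$H\equiv G'+B\;\ge\;r-1-\ln r\;\ge\;0.\tag{C2}$$

Hence $G(t)+tB$ is monotone, and $f_{a'}D$ has a limit, possibly infinite, at each end of $(0,1)$. A non-zero limit would bound $|D|$ below by a positive multiple of $Q_{a'}'$ near that end. This is impossible, since $D$ is integrable and $Q_{a'}$ is unbounded at both ends. So $G$ vanishes at both ends. With $\eta(t)=\mathrm{sgn}(\tfrac12-t)$, it follows that

$$\int_0^1H\,dt=B,\qquad|G(t)|\le B,\qquad G(\tfrac12)=\frac12\int_0^1\eta H\,dt.\tag{C3}$$

Let $h(a')=1/[2f_{a'}(\tfrac12)]$. By concavity, $\min(t,1-t)/f_{a'}(t)=h(a')\,\omega(t)$ with $0\le\omega\le1$. Integration by parts gives

$$\bar\mu(a)-\bar\mu(a')=\int_0^1D\,dt=D(\tfrac12)-\int_0^1\eta\,\min(t,1-t)\,D'\,dt .$$

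Together with Eq. (C3), this becomes

$$\frac{\bar\mu(a)-\bar\mu(a')}{h(a')}-2\beta(\tfrac12)\cdot(a-a')=\int_0^1\eta\,\big[H-\omega(r-1)\big]\,dt.\tag{C4}$$

If $r\le1$, Eq. (C2) gives $1-r\le\sqrt{2H}$. If $r>1$, it gives $\ln r\le\sqrt{2H}$ and hence $r-1\le H+\sqrt{2H}$. In both cases the integrand has absolute value at most $H+\sqrt{2H}$. By Jensen's inequality, the right side of Eq. (C4) has absolute value at most $B+\sqrt{2B}$.

**Averaging.** We average Eq. (C4) over $a'$ with the law of $A$ and use Jensen's inequality again. This gives a single affine function $\ell$ such that, for all $a$,

$$|\bar\mu(a)-\ell(a)|\le\bar h\,\big[\psi(a)+\sqrt{2\psi(a)}\big],\qquad\bar h=\frac1{\mathbb E[1/h(A)]}\le\mathbb Eh(A).\tag{C5}$$

It remains to recall the standard bound on the density at the median. The Cauchy–Schwarz inequality and the convexity of $1/f_a$ give

$$\sqrt{\frac{\mathrm{Var}(X|A=a)}3}\ge\int_0^1(2t-1)Q_a\,dt=\int_0^1\frac{t(1-t)}{f_a}\,dt\ge\frac1{6f_a(\frac12)}=\frac{h(a)}3 .$$

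Thus $\bar h^2\le3(\sigma^2-J_S^2)$. Taking $L^2$ norms in Eq. (C5) and using Eq. (C1) proves the first inequality in Eq. (13).

For $\kappa\le1/18$ we have $3(\sqrt2+\sqrt{1+\kappa})^2<18$, which gives the second. For larger $\kappa$, the second follows from $R_S^2\le\sigma^2$.

## Appendix D: The optimal order for a small total constraint

We keep the setting of Appendix C and rescale $X$ so that $\sigma=1$. Let $\kappa>0$ be sufficiently small, and put $\tau=\sqrt\kappa$ and $\Lambda=\ln(1/\kappa)$. The sign $\lesssim$ hides universal constants. Let $\Gamma$ be the standard Gaussian measure and $\Phi$ the normal distribution function. We use two further published facts.

4. A set of Gaussian measure $\Phi(z)$ has Gaussian surface measure at least $\Phi'(z)$ [12].
5. A real log-concave variable $Y$ exceeds its mean with probability at least $1/e$, has density at most $1/\sqrt{\mathrm{Var}\,Y}$, and satisfies $(\mathbb EY^4)^{1/4}\lesssim\mathbb E|Y|$ [13].

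**Large values of $\psi$.** We first show that

$$\mathbb E\big[(\psi+\psi^2)\,1_{\psi>4\tau}\big]\lesssim\kappa/\Lambda.\tag{D1}$$

The law of $A$ is $Z^{-1}e^{-\psi}\Gamma$ for a constant $Z$. Jensen's inequality gives $\psi(0)\le\kappa$. Also $\psi$ is not constant, since $\mathbb E[A\cdot\nabla\psi]=\kappa$. For $t\ge\tau$, the convex set $\Omega_t=\{\psi\le t\}$ therefore contains the origin and has a smooth non-empty boundary, with outer unit normal $\nu$. Define

$$p_t=1-\Gamma(\Omega_t),\qquad z_t=\Phi^{-1}(1-p_t),\qquad\rho_t=\inf_{a\in\partial\Omega_t}a\cdot\nu(a).$$

Convexity gives $a\cdot\nabla\psi\ge\psi(a)-\psi(0)\ge-\kappa$. So the integral of $A\cdot\nabla\psi$ over the event $\tau<\psi<1$ is at most $2\kappa$. The coarea formula and fact 4 then give

$$\frac1Z\int_\tau^1\rho_t\,\Phi'(z_t)\,dt\le2e\kappa.\tag{D2}$$

Every tangent half-space contains $\Omega_t$. Comparing Gaussian measures gives $\rho_t\ge z_t$. By Markov's inequality, the same half-space has posterior probability at least $1-\tau$. For a fixed unit vector $\nu$, the variable $A\cdot\nu$ is centered and log-concave, with variance at least $1-\kappa\ge1/2$. Fact 5 gives $\tau\ge1/e-\sqrt2\,\rho_t$, so $\rho_t\ge1/5$.

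We apply Eq. (D2) twice. First, $\psi\ge0$ implies $1-p_t\ge Z\Pr(\psi\le t)\ge Z/2$. Hence $\Phi'(z_t)\gtrsim p_t(1-p_t)\ge p_tZ/2$. With $\rho_t\ge1/5$, this gives $\int_\tau^1p_t\,dt\lesssim\kappa$. Since $p_t$ decreases, $p_{2\tau}\lesssim\tau$, and so $z_t\gtrsim\sqrt\Lambda$ for $t\ge2\tau$.

Second, for these $t$ we have $\rho_t\Phi'(z_t)\ge z_t^2p_t\gtrsim\Lambda p_t$. Equation (D2) now gives

$$\frac1Z\int_{2\tau}^1p_t\,dt\lesssim\frac\kappa\Lambda,\qquad\text{and hence}\qquad\frac{p_t}Z\lesssim\frac\kappa\Lambda\quad(t\ge1).$$

Since $\Pr(\psi>t)\le e^{-t}p_t/Z$, the left side of Eq. (D1) is at most

$$2\int_{2\tau}^\infty(1+2t)\,e^{-t}\,\frac{p_t}Z\,dt\lesssim\frac\kappa\Lambda .$$

**Small values of $\psi$.** Here the term $\sqrt\psi$ in Eq. (C5) is too large, and we use a second affine approximation. Averaging the bound $|G(t)|\le B$ over $a'$ gives affine functions $\ell_t$ with

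$$|Q_a(t)-\ell_t(a)|\le\frac{\psi(a)}{\mathbb Ef_A(t)}\le\frac{\bar h\,\psi(a)}{\min(t,1-t)} .$$

Let $\tilde\ell$ be the integral of $\ell_t$ over $\kappa^2<t<1-\kappa^2$, and let $\xi(a)$ be the integral of $Q_a$ over the rest of $(0,1)$. Then

$$|\bar\mu-\tilde\ell|\lesssim\Lambda\psi+|\xi|,\qquad\mathbb E\xi^2\le2\kappa^2\,\mathbb EX^2=2\kappa^2.\tag{D3}$$

The event $\psi\le4\tau$ thus contributes $\lesssim\Lambda^2\kappa^{3/2}$ to $\mathbb E(\bar\mu-\tilde\ell)^2$.

Equations (C5) and (D3) give $\mathbb E|\ell-\tilde\ell|\lesssim\sqrt\kappa$. By fact 5, $\mathbb E(\ell-\tilde\ell)^4\lesssim\kappa^2$. The event $\psi>4\tau$ has probability at most $\tau$, so Eqs. (C5) and (D1) and the Cauchy–Schwarz inequality give

$$\mathbb E\big[(\bar\mu-\tilde\ell)^2\,1_{\psi>4\tau}\big]\lesssim\kappa/\Lambda+\kappa^{5/4}.$$

Adding the two contributions proves Eq. (14).

**Attainment.** Take two empty bins without MC statistical uncertainty, with means $\mu/2$ and $\mu/2+3T^2/4-\alpha T/2$. In terms of $y=\alpha-T/2$, the posterior is proportional to

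$$e^{-\mu-y^2/2}\qquad\text{on}\qquad\mu\ge F(y)\equiv T(y-T)_+ .$$

So $\mu-F(y)$ is a unit exponential variable independent of $y$, the conditional mean is $F+1$, and $y$ has density proportional to $e^{-F-y^2/2}$.

As $T\to\infty$, we have $p\equiv\Pr(y>T)\sim\Phi'(T)/(2T)$. Given $y>T$, the density of $F$ is proportional to $e^{-2F-F^2/(2T^2)}$. Hence $\mathbb EF^2\sim p/2$, while $\mathbb EF$ and $\mathrm{Cov}(F,y)$ are $O(Tp)$. This gives $R_S^2\sim p/2$ and $\sigma^2\to1$.

Integration by parts gives $\kappa=\mathrm{Cov}(y,F'(y))\sim T^2p$, so $\ln(1/\kappa)\sim T^2/2$. Therefore

$$R_S^2\sim\frac{\kappa\,\sigma^2}{4\ln(1/\kappa)},$$

which completes the proof of Result 3.
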